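# Minimax Density Forecasts in Time-Varying Coefficient Models for Short Panels with Supersmooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $n$ units for a fixed number $T\ge2$ of periods and forecast the distribution of one unit's next $h$ outcomes. The benchmark is an oracle that knows the model and conditions on the unit's past residuals. The coefficients stay constant after period $T$. The unit effects have an unknown law with tails at most of order $\exp(-|a/K|^q)$. The errors are i.i.d. and light-tailed, with an unknown zero-free characteristic function decaying like $\exp(-c|u|^\rho)$. A single forecast, which uses none of $q,K,c,\rho$, approaches the oracle in total variation at the rate $n^{-\kappa/2+o(1)}$. Here $\kappa=1$ if $\rho\le1$ or $1/\rho+1/q<1$, and $\kappa=\{T/(T+h)\}^{\rho-1}$ otherwise. Off the curve $1/\rho+1/q=1$ this exponent is minimax, even when the error law is known. When $\kappa<1$, the lower bound needs a Fisher information condition, which Gaussian errors satisfy. Gaussian errors with sub-Gaussian effects lie on the curve. For that case, with known scales, we find the minimax exponent in closed form.

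**Keywords** Density forecast · Empirical Bayes · Minimax rate · Panel data · Time-varying coefficients

## 1 Introduction

A pension authority that monitors collection rates needs the probability that a particular province will fall below a given level in the coming years. Lin et al. [14] analyzed such rates in China with the model

$$Y_{it}=\mu_t+X_{it}'\beta_t+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1.1}$$

where $T$ is fixed, $\mu_1=0$, and the coefficients are piecewise constant in $t$. They removed the unit effects $\alpha_i$ by differencing and left prediction for individual provinces as a problem for future work.

Such a forecast is an extrapolation. It concerns the joint law of $T+h$ periods, and no unit has been observed for that long. One could condition on fewer periods, but the information discarded does not return as $n$ grows. One could instead estimate the law $G$ of the effects, but with Gaussian errors this has only a logarithmic rate [6]. We ask how accurately a panel of length $T$ determines the forecast that uses all $T$ periods.

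Point forecasts are well studied. With Gaussian errors and light-tailed effects, the posterior mean can be learned at the parametric rate up to logarithms [4, 10]. Panel versions appear in [16, 20], and functions of the effect are treated in [11]. Ignatiadis et al. [9] allow unknown error laws, with a benchmark built from rules that use $T-1$ periods. Less is known about distributions. Liu [15] proves that a semiparametric Bayesian density forecast converges to the oracle. Xie [21] shows that conditional intervals for the effect itself have a logarithmic optimal rate. We know of no minimax rates for the predictive distribution, even with Gaussian errors.

We determine the minimax exponent for light-tailed i.i.d. errors whose characteristic function is zero-free and decays like $\exp(-c|u|^\rho)$, apart from the restrictions stated in Sect. 2. There are three findings.

First, with logistic or Gumbel errors the forecast can be learned at the rate $n^{-1/2+o(1)}$ for every fixed horizon. With Gaussian errors and effects whose tails may be heavier than Gaussian, the best rate is $n^{-T/\{2(T+h)\}+o(1)}$. Second, in these cases not knowing the error law leaves the exponent unchanged, and two periods suffice. Third, sufficiently light tails of $G$ restore the rate $n^{-1/2+o(1)}$. The transition is at $1/\rho+1/q=1$, the curve of Morgan's uncertainty principle [17], and we solve the Gaussian point on this curve.

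Several ingredients have antecedents. Recovering an error law from repeated measurements goes back to Kotlarski [12]; see [2, 7, 8, 13]. With known Gaussian errors our problem is a partial deconvolution, related to supersmooth deconvolution [1] and to prediction under a changed measurement error [3]. Polynomial extrapolation of analytic functions is studied in [5]. Pairing the three-lines theorem with a lower bound built from a generating function follows the approach of [18, 19] to discrete problems.

Section 2 presents the forecast and the theorems. Section 3 tabulates the exponents, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 The Proposed Model and Method

Fix $T\ge2$ and $h\ge1$, and put $N=T+h$. Let (1.1) continue up to time $N$ with $(\mu_t,\beta_t)=(\mu_T,\beta_T)$ for $t>T$. Write $\theta$ for the vector of coefficients and $U_{it}=\alpha_i+\varepsilon_{it}$ for the residuals. Units $1,\dots,n$ form the training sample. We forecast a further unit $0$ from its first $T$ outcomes and its covariates up to time $N$. This covers any unit of a panel by leaving it out. Put $R=\exp(\sqrt{\log n})$, so that $R=n^{o(1)}$.

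**(C1)** The units are i.i.d. The errors are i.i.d. over time with mean zero and density $f$, and are independent of the effect and the covariates. For some $q_0>0$, both $\exp(|\varepsilon_{it}|^{q_0})$ and $\exp(|X_{it}|^{q_0})$ are integrable. An estimator $\hat\theta$ from the training sample satisfies $\Pr(\|\hat\theta-\theta\|>Rn^{-1/2})=O(n^{-1})$, uniformly in the law of the effects.

**(C2)** The characteristic function $\varphi$ of $f$ has no real zeros, and $-|u|^{-\rho}\log|\varphi(u)|\to c$ as $|u|\to\infty$, for some $\rho,c>0$.

Least squares on pairwise differences is a suitable $\hat\theta$ whenever its population design matrix is nonsingular, by truncation and Bernstein's inequality. Logistic and Gumbel errors satisfy (C2) with $\rho=1$, and Gaussian errors with $\rho=2$. The law of the effects ranges over

$$\mathcal G(q,K)=\Big\{G:\int\exp(|a/K|^q)\,dG(a)\le2\Big\},\qquad q,K>0.$$

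It need not have a density. Unless stated otherwise, the effect may depend on the covariates in any way.

Let $\gamma$ be the characteristic function of $G$. The density $p_k$ of $k$ residuals of one unit has Fourier transform

$$\Phi_k(u)=\gamma(u_1+\dots+u_k)\prod_{t=1}^k\varphi(u_t).\tag{2.1}$$

The oracle forecast $\Pi^*$ draws the future residuals from $\pi(z\mid y)=p_N(y,z)/p_T(y)$ at $y=(U_{01},\dots,U_{0T})$ and adds the regression function. With random effects, $\Pi^*$ is the conditional law of the future outcomes given everything observed. With fixed effects, its prediction sets have exact coverage given the residual history.

We use two losses: the total variation distance $d_{TV}$, and the distance $d_K\le d_{TV}$ in which the supremum is restricted to products of intervals. For $h=1$, $d_K$ is the largest error in the conditional coverage of an interval.

Let $\hat U_{it}$ be the residuals computed from $\hat\theta$, and let $\hat\Phi(v)=n^{-1}\sum_{j=1}^n\exp(i\,v'\hat U_j)$ for $v\in\mathbb R^T$. A *candidate* is a pair of finitely supported laws with rational atoms and weights: a law $\tilde G$ for the effects and a mean-zero law for the errors. Tildes denote the transforms of a candidate. The forecast is built in three steps.

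*Step 1* Retain the candidates for which

$$\sup_{v\in[-R,R]^T}\big\{|\hat\Phi-\tilde\Phi_T|+|\partial_1\hat\Phi-\partial_1\tilde\Phi_T|\big\}(v)\le R^5n^{-1/2}.\tag{2.2}$$

*Step 2* Let $k_n=\lceil\log n/\sqrt{\log\log n}\rceil$. In a fixed enumeration, take the first retained candidate whose moment $\int|a|^{k_n}d\tilde G$ is within 1 of the infimum over retained candidates.

*Step 3* Put

$$g(x)=\frac1{(2\pi)^N}\int_{[-R,R]^N}e^{-iu'x}\tilde\Phi_N(u)\,du,\qquad \hat p(x)=\max\{g(x),0\}\,1\{|x|_\infty\le R\}.\tag{2.3}$$

The forecast $\hat\Pi$ draws the future residuals from the density proportional to $\hat p(\hat U_0,\cdot)$ and adds the estimated regression function. If any step is undefined, use a fixed default.

Below, $o(1)$ terms are uniform over $G\in\mathcal G(q,K)$.

**Theorem 1** *Under (C1) and (C2),*

$$\sup_{G\in\mathcal G(q,K)}E\,d_{TV}(\hat\Pi,\Pi^*)\le n^{-\kappa/2+o(1)},\qquad 
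\kappa=\begin{cases}1,&\rho\le1\ \text{ or }\ 1/\rho+1/q<1,\\[2pt] (T/N)^{\rho-1},&\text{otherwise.}\end{cases}$$

The forecast uses no knowledge of $f$, $q$ or $K$. If $\hat\theta$ is only $n^{1/2}$-consistent, as is the penalized estimator of [14], the same proof gives this bound for the risk conditional on the training sample, with probability tending to one.

The exponent has a simple heuristic explanation. By (2.1), $k$ periods display the frequency $s$ of $G$ with amplitude $\max\{\prod_t|\varphi(u_t)|:\sum_tu_t=s\}$. For $\rho\le1$ one period can carry the whole frequency, and further periods add little. For $\rho>1$ it is best to share the frequency equally, which gives about $\exp(-c|s|^\rho/k^{\rho-1})$. A longer panel then exposes features of $G$ that a shorter one hides.

For the lower bound we need a condition on the higher-order Fisher informations $I_j=\int(f^{(j)})^2/f$.

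**(C3)** For every $\eta>0$ there is a $C$ with $I_j^{1/2}\le C(1+\eta)^j\{j!/(c\rho)^j\}^{1/\rho}$ for all $j\ge0$.

Since $|u|^j|\varphi(u)|\le I_j^{1/2}$, this says that $I_j$ grows essentially no faster than (C2) forces it to. It holds for $N(0,\sigma^2)$ errors, where $I_j=j!/\sigma^{2j}$ and $c\rho=\sigma^2$.

**Theorem 2** *Assume (C1) and (C2), with effects independent of the covariates. Let $\check\Pi$ be any forecast, which may use $f,\theta,q$ and $K$.*

(a) *There is a $C$, not depending on $\check\Pi$, such that $\sup_{G\in\mathcal G(q,K)}E\,d_K(\check\Pi,\Pi^*)\ge C^{-1}n^{-1/2}$.*

(b) *If $\rho>1$, $1/\rho+1/q>1$ and (C3) holds, then*
$$\inf_{\check\Pi}\sup_{G\in\mathcal G(q,K)}E\,d_K(\check\Pi,\Pi^*)\ge n^{-(T/N)^{\rho-1}/2-o(1)}.$$

(c) *For every $\rho>1$ and $c>0$, some error density satisfies (C2), (C3) and the requirements on $f$ in (C1).*

Theorems 1 and 2 leave the curve $1/\rho+1/q=1$ open. Its most important point is $\rho=q=2$, where the exponent depends on the scales.

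**Theorem 3** *Assume (C1) with $N(0,\sigma^2)$ errors and $G\in\mathcal G(2,\sqrt2\,\tau)$, where $\sigma$ and $\tau$ are known. Put $r=\tau^2/\sigma^2$. For both $d_{TV}$ and $d_K$, the minimax risk is $n^{-\kappa^*/2+o(1)}$, where*

$$\kappa^*=\frac{\operatorname{artanh}\Big(\dfrac{1+Tr}{1+Nr}\cdot\dfrac1{\sqrt{1+2Tr}}\Big)}{\operatorname{artanh}\Big(\dfrac1{\sqrt{1+2Tr}}\Big)}.$$

*The lower bound holds even if $\theta$ is known and the effects are independent of the covariates.*

We have $\kappa^*<1$ for every $r$. Moreover, $\kappa^*\to1$ as $r\to0$ and $\kappa^*\to T/N$ as $r\to\infty$. Together, the theorems give the exponent for Gaussian errors at every $q$.

## 3 Numerical Illustration

Table 1 evaluates the formulas above. The entries are asymptotic exponents and are not simulation results.

**Table 1** The exponent $\kappa$ in the minimax rate $n^{-\kappa/2+o(1)}$

| Errors | Effects | $T=2,h=1$ | $T=5,h=5$ | $T=13,h=1$ |
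|---|---|---|---|---|
| Gaussian | $q<2$ | 0.667 | 0.500 | 0.929 |
| Gaussian | $q=2$, $r=1$ | 0.725 | 0.533 | 0.932 |
| Gaussian | $q=2$, $r=0.1$ | 0.844 | 0.670 | 0.949 |
| Gaussian | $q>2$ | 1 | 1 | 1 |
| Logistic or Gumbel | any $q$ | 1 | 1 | 1 |

At the length $T=13$ used in [14], a one-year forecast loses little in the exponent. The loss is substantial for very short panels, and for paths whose horizon is comparable to the panel length.

## 4 Conclusion

Under (C1) and (C2), a short panel determines each unit's predictive distribution at a polynomial rate, without knowledge of the error law. With Gaussian errors and $q\le2$, that rate is polynomially slower than the rate for point forecasts.

Several questions remain. We have not determined the $n^{o(1)}$ factors or the exponent at non-Gaussian points of the critical curve. Errors whose characteristic functions vanish or decay polynomially are not covered. Steps 1 and 2 are an existence construction, and we make no claim about their computational cost.

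## Appendix

Write $\ell=\log n$ and take $n$ large. Constants $C$ do not depend on $n$ or $G$. The tail assumptions give $\Pr(|U_{it}|>R-1)+\Pr(|X_{it}|>R)=O(n^{-3})$.

Let $\mathcal E$ be the event that $\|\hat\theta-\theta\|\le Rn^{-1/2}$ and that $|U_{it}|,|X_{it}|\le R$ throughout the training sample. Then $\Pr(\mathcal E^c)=O(n^{-1})$. On $\mathcal E$ we have $|\hat U_{it}-U_{it}|\le\epsilon_n:=CR^2n^{-1/2}$.

**Lemma 1** *Let $\tilde\Phi_N$ be any characteristic function computed from the training sample, and put $e=\sup_{[-R,R]^N}|\tilde\Phi_N-\Phi_N|$. On $\mathcal E$, the forecast of Step 3 has conditional $d_{TV}$ risk at most $n^{o(1)}(e+n^{-1/2})$.*

*Proof* Fourier inversion and (C2) give $\|g-p_N\|_\infty\le R^Ne+C/n$. Also $\|\nabla g\|_\infty\le CR^{N+1}$. Treating the regions $|x|_\infty\le R-1$ and $|x|_\infty>R-1$ separately, we obtain

$$\int\sup_{|\Delta|_\infty\le\epsilon_n}|\hat p(x+\Delta)-p_N(x)|\,dx\le(2R+2)^N\big(R^Ne+CR^{N+1}\epsilon_n+C/n\big)+C/n.\tag{A.1}$$

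Outside an event of probability $O(n^{-3})$, estimating $\theta$ shifts the past and future residuals of unit 0 by a vector $\Delta$ with $|\Delta|_\infty\le\epsilon_n$. For nonnegative functions $g_1,g_2$, the total variation distance between their normalizations is at most $\|g_1-g_2\|_1/\|g_1\|_1$. Apply this to $g_1=p_N(y,\cdot)$ and $g_2=\hat p((y,\cdot)+\Delta)$, take the supremum over $\Delta$, and integrate against $p_T(y)$. The result is at most (A.1). □

**Lemma 2** *Let $G_\pm\in\mathcal G(q,K)$ satisfy $G_+/3\le G_-\le3G_+$ and*
$$\chi:=\int\frac{(p_T^+-p_T^-)^2}{p_T^++p_T^-}\le\frac1{4n}.$$
*Put $D_0=\int p_T^+(y)\,d_K\{\pi^+(\cdot\mid y),\pi^-(\cdot\mid y)\}\,dy$. In the setting of Theorem 2, every forecast has $d_K$ risk at least $D_0/12$ under $G_+$ or $G_-$. Moreover,*
$$\sup_{[-R,R]^N}|\Phi_N^+-\Phi_N^-|\le(1+2R^2)^hD_0+Cn^{-1/2}.$$

*Proof* The squared Hellinger distance between $p_T^\pm$ is at most $\chi$. Hence the two laws of the training sample are within $1/2$ in total variation. Since $\min(p_T^+,p_T^-)\ge p_T^+/3$, the triangle inequality shows that the two risks sum to at least $D_0/6$.

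For $|u|\le R$ and real $z$,
$$e^{iuz}1_{[-R,R]}(z)=e^{-iuR}1_{[-R,R]}(z)+\int_{-R}^Riu\,e^{iuw}1_{[w,R]}(z)\,dw.$$
This is a mixture of interval indicators of total weight at most $1+2R^2$. Use it in each future coordinate. Truncating these coordinates costs $O(n^{-3})$, and replacing $p_T^-$ by $p_T^+$ costs at most $(2\chi)^{1/2}$. □

### Proof of Theorem 1

On $\mathcal E$, replacing $\hat U$ by $U$ changes $\hat\Phi$ and $\partial_1\hat\Phi$ by at most $CR^4n^{-1/2}$ on $[-R,R]^T$. Apply Hoeffding's inequality, after truncation at $R$, on a grid of mesh $1/n$. With probability $1-O(n^{-1})$, the true model then satisfies (2.2) with $CR^4$ in place of $R^5$. Candidates that approximate the true model closely enough are therefore retained.

On this event the selected candidate satisfies, with $\delta=2R^5n^{-1/2}$,

$$|\tilde\Phi_T-\Phi_T|+|\partial_1\tilde\Phi_T-\partial_1\Phi_T|\le\delta\ \text{ on }[-R,R]^T,\qquad\int|a|^{k_n}d\tilde G\le1+\int|a|^{k_n}dG.\tag{A.2}$$

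The rest of the proof is deterministic. Write $A\lesssim B$ if $A\le n^{o(1)}B$, uniformly over $G$ and over the frequencies considered. By Lemma 1, it suffices to show that $|\tilde\Phi_N-\Phi_N|\lesssim\delta^\kappa$ on $[-R,R]^N$. Omitted arguments of $\Phi_T$ are zero.

Put $x(u)=c|u|^\rho/\log(1/\delta)$. By (C2), $\delta^{x(u)}\lesssim|\varphi(u)|\lesssim\delta^{x(u)}$ when $x(u)\le1$. Since $\Phi_T(u,-u)=|\varphi(u)|^2$, (A.2) also gives

$$|\varphi(u)|+|\tilde\varphi(u)|\lesssim\delta^{\min\{x(u),1/2\}},\qquad|u|\le R.\tag{A.3}$$

*Part 1: the error law.* Let $J=\tilde\varphi/\varphi$. We claim that, for each fixed $\eta>0$,

$$|J(u)-1|\lesssim\delta^{1-2x(u)}\qquad\text{whenever }x(u)\le1/2-\eta.\tag{A.4}$$

Choose $b>0$ such that $|\gamma|\ge1/2$ on $[-b,b]$ for all $G$ in the class. Because the errors have mean zero,
$$\frac{\varphi'(u)}{\varphi(u)}=\frac{\partial_1\Phi_T(u,-u)}{\Phi_T(u,-u)}-\partial_1\Phi_T(0).$$
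The same identity holds for the candidate. On $[-b,b]$ the two right sides differ by $O(\delta)$, so integration gives $J=1+O(\delta)$ there. From $\Phi_T(u,0)=\gamma(u)\varphi(u)$ we then get $\tilde\gamma/\gamma=1+O(\delta)$ on $[-b,b]$.

Now let $0\le w'\le w\le u$ with $w-w'\le b$. Then $|\Phi_T(w,-w')|\gtrsim\delta^{2x(u)}$, and
$$\frac{\tilde\Phi_T(w,-w')}{\Phi_T(w,-w')}=\frac{\tilde\gamma(w-w')}{\gamma(w-w')}\,J(w)\overline{J(w')}.$$
Divide this by the same identity with $w=w'$. It follows that $|J(w)/J(w')-1|\lesssim\delta^{1-2x(u)}$. Multiplying over $\lceil u/b\rceil=O(\ell^{1/\rho})$ steps proves (A.4) for $u\ge0$. Negative $u$ follow by conjugation.

*Part 2: extrapolation for every $q$.* Put $\lambda=(N/T)^{\max(\rho-1,0)}$. We show that $|\tilde\Phi_N-\Phi_N|\lesssim\delta^{1/\lambda}$.

By symmetry assume $|u_1|\ge\dots\ge|u_N|$. Write
$$s=\sum_tu_t,\qquad x_t=\min\{x(u_t),1/2\},\qquad S=\sum_tx_t.$$
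By (A.3), both $|\Phi_N(u)|$ and $|\tilde\Phi_N(u)|$ are $\lesssim\delta^S$. Fix $\eta>0$. If $\lambda S\ge1-2\eta$, their difference is $\lesssim\delta^{(1-2\eta)/\lambda}$.

Suppose instead that $\lambda S<1-2\eta$. We construct $v\in[-R,R]^T$ with $\sum_tv_t=s$ such that
$$\Phi_N(u)=\Phi_T(v)\,M,$$
where $M$ is a ratio of products of values of $\varphi$ with two properties:

(i) every frequency $w$ appearing in $M$ has $x(w)\le\lambda S/2$;

(ii) $|M|\lesssim\delta^{-(\lambda-1)S}$.

*Case 1: $x_1\le\lambda S/2$.* Here $x_t=x(u_t)$ for all $t$. Take $M=\prod_{t\le N}\varphi(u_t)/\prod_{t\le T}\varphi(v_t)$.

If $\rho\ge1$, let $v_t=s/T$. The inequality $|s|^\rho\le N^{\rho-1}\sum_t|u_t|^\rho$ gives $\sum_tx(v_t)\le\lambda S$. Since $T\ge2$, each $x(v_t)\le\lambda S/2$.

If $\rho<1$, then $\lambda=1$, and we let $v=(s/2,s/2,0,\dots,0)$. From
$$\sum_tx_t^{1/\rho}\le S\,(S/2)^{1/\rho-1}=2(S/2)^{1/\rho}$$
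we get $x(s/2)\le S/2$. In both situations (i) and (ii) follow.

*Case 2: $x_1>\lambda S/2$.* Then $\lambda<2$ and $S':=S-x_1\le(1-\lambda/2)S$. In particular $x_t=x(u_t)$ for $t\ge2$. Keep $v_1=u_1$, so that $\varphi(u_1)$ cancels, and take $M=\prod_{t=2}^N\varphi(u_t)/\prod_{t=2}^T\varphi(v_t)$.

If $\rho\ge1$, let $v_t=(s-u_1)/(T-1)$ for $t\ge2$. Because $T\ge2$,
$$\frac{N-1}{T-1}\le1+\frac{2h}T\le\Big(\frac NT\Big)^2,$$
and therefore $\sum_{t\ge2}x(v_t)\le\lambda^2S'$. If $\rho<1$, let $v_2=s-u_1$ and set the remaining coordinates to zero. Subadditivity of $x$ gives the same bound.

For $1\le\lambda<2$ we have $\lambda(2-\lambda)\le1$ and $(\lambda+1)(2-\lambda)\le2$. Hence
$$\lambda^2S'\le\lambda S/2,\qquad(\lambda^2-1)S'\le(\lambda-1)S.$$
These inequalities give (i) and (ii).

In either case, (i) and (A.4) show that the candidate's ratio $\tilde M$ is well defined and that $|\tilde M/M-1|\lesssim\delta^{1-\lambda S}$. Consequently
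$$|\tilde\Phi_N-\Phi_N|(u)\le|\tilde\Phi_T-\Phi_T|(v)\,|\tilde M|+|\Phi_N(u)|\,|\tilde M/M-1|\lesssim\delta^{1-(\lambda-1)S}\le\delta^{1/\lambda}.$$
Since $\eta$ is arbitrary, this proves the theorem except when $1/\rho+1/q<1$.

*Part 3: light tails.* Assume $1/\rho+1/q<1$, so that $\rho>1$ and $q>1$.

Let $D$ be the Fourier transform of a complex measure whose $k$th absolute moment is at most $m$. For $0<r_0\le r_1$,

$$\sup_{|w|\le r_1}|D(w)|\le(2r_1/r_0)^k\sup_{|w|\le r_0}|D(w)|+2(2r_1)^km/k!.\tag{A.5}$$

Indeed, the Taylor polynomial $P$ of degree $k-1$ satisfies $|D-P|(w)\le|w|^km/k!$. Chebyshev's extremal inequality gives $\sup_{|w|\le r_1}|P|\le(2r_1/r_0)^k\sup_{|w|\le r_0}|P|$, and (A.5) follows.

Define $L>0$ by $x(L)=1$, so that $L=O(\ell^{1/\rho})$. Fix $0<\eta<1/4$. For $|u_1|\le R$ put
$$D(w)=\tilde\gamma(u_1+w)\tilde\varphi(u_1)-\gamma(u_1+w)\varphi(u_1).$$
For $|w|\le\eta L$ we have $x(w)\le\eta$, and
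$$D(w)=\frac{(\tilde\Phi_T-\Phi_T)(u_1,w)}{\varphi(w)}-\tilde\gamma(u_1+w)\tilde\varphi(u_1)\{J(w)-1\}.$$
Thus $|D(w)|\lesssim\delta^{1-2\eta}$ on this interval.

Apply (A.5) with $k=k_n$, $r_0=\eta L$ and $r_1=NL$. By (A.2) and the definition of $\mathcal G(q,K)$, we may take $m=(Ck^{1/q})^k$. The factor $(2N/\eta)^k$ is $n^{o(1)}$. Since $1/\rho+1/q<1$, the remainder is at most $(CLk^{1/q-1})^k\le\ell^{-\iota k}\le\delta$ for some $\iota>0$. Hence $|D|\lesssim\delta^{1-2\eta}$ on $[-NL,NL]$.

Order $u$ as in Part 2. If $x_2\ge1/2-\eta$, then (A.3) bounds both $|\Phi_N(u)|$ and $|\tilde\Phi_N(u)|$ by $n^{o(1)}\delta^{1-2\eta}$. Otherwise $|s-u_1|\le NL$, and
$$(\tilde\Phi_N-\Phi_N)(u)=D(s-u_1)\prod_{t\ge2}\tilde\varphi(u_t)+\Phi_N(u)\Big\{\prod_{t\ge2}J(u_t)-1\Big\}.$$
The first term is $\lesssim\delta^{1-2\eta}$. The second is $\lesssim\delta^{S+1-2x_2}\le\delta$, because $S\ge2x_2$. Letting $\eta\to0$ completes the proof. □

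### Proof of Theorem 2

*Part (a).* By (C2), $f$ is continuous. Choose $a_0>0$ so small that $\exp\{(a_0/K)^q\}\le2$ and $f(x)f(x-a_0)>0$ on some interval. Let $G_\pm$ put mass $1/2\pm n^{-1/2}/8$ at $a_0$ and the remaining mass at $0$. Then $\chi\le1/(8n)$.

On a fixed set of histories of positive probability, the posterior weights of $a_0$ under $G_+$ and $G_-$ differ by at least $C^{-1}n^{-1/2}$. The laws of the future residuals given $\alpha=0$ and given $\alpha=a_0$ are distinct. Hence $D_0\ge C^{-1}n^{-1/2}$, and Lemma 2 applies.

*Part (b).* Fix $\eta>0$ and choose $\nu$ with $1-1/\rho<\nu<1/q$. Define $A,m,k$ and $L$ by
$$A=\ell^\nu,\qquad m=e^{-(2A/K)^q},\qquad k=\lceil\rho(1+\eta)\ell/2\rceil,\qquad c\rho L^\rho=(1+2\eta)^\rho T^{\rho-1}k.$$
Since $\nu q<1$, we have $m=n^{-o(1)}$.

Let $Q$ be the convolution of $1_{[-3A/2,3A/2]}$ with $k$ uniform densities on $[-A/(2k),A/(2k)]$. It is even, takes values in $[0,1]$, equals 1 on $[-A,A]$, and vanishes outside $[-2A,2A]$. Also $\|Q^{(j)}\|_\infty\le(2k/A)^j$ for $j\le k$.

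Let $G_\pm$ consist of an atom of mass $1-m$ at zero and the density
$$\frac m{4A}\Big\{1\pm\tfrac12Q(a)\sin(La)\Big\},\qquad|a|\le2A.$$
These are probability laws in $\mathcal G(q,K)$, within a factor 3 of each other.

Write $F_y(a)=\prod_{t\le T}f(y_t-a)$. Integrating by parts $k$ times gives
$$|p_T^+-p_T^-|(y)\le\frac m{4A}L^{-k}\int|(QF_y)^{(k)}|\,da.$$
Also $(p_T^++p_T^-)(y)\ge\frac m{2A}\int_{-2A}^{2A}F_y\,da$. The Cauchy–Schwarz inequality, Leibniz's rule and Minkowski's inequality yield

$$\chi^{1/2}\le L^{-k}\sum_{j_0+\dots+j_T=k}\frac{k!}{j_0!\cdots j_T!}\Big(\frac{2k}A\Big)^{j_0}\prod_{t=1}^TI_{j_t}^{1/2}.\tag{A.6}$$

Put $\xi=c\rho\{2k/(\eta A)\}^\rho$. Since $(1-\nu)\rho<1$, we have $\xi=o(\ell)$. The inequality $\xi^j/j!\le e^\xi$ gives
$$(2k/A)^j\le n^{o(1)}\eta^j\{j!/(c\rho)^j\}^{1/\rho}.$$
Let $\rho'=\rho/(\rho-1)$. By (C3), each summand in (A.6) is at most
$$n^{o(1)}\Big\{\frac{k!}{(c\rho)^k}\Big\}^{1/\rho}\Big\{\frac{k!}{j_0!\cdots j_T!}\,\eta^{\rho'j_0}(1+\eta)^{\rho'(k-j_0)}\Big\}^{1/\rho'}.$$
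By the multinomial theorem, the last factor is at most
$$\{\eta^{\rho'}+T(1+\eta)^{\rho'}\}^{k/\rho'}\le T^{k/\rho'}(1+2\eta)^k.$$
There are at most $(k+1)^T$ summands. Stirling's formula and the choice of $L$ now give $\chi^{1/2}\le n^{o(1)}e^{-k/\rho}$. Thus $\chi\le n^{-1-\eta+o(1)}\le1/(4n)$.

On the other hand,
$$|\gamma_+(L)-\gamma_-(L)|=\frac m{4A}\int Q(a)\sin^2(La)\,da\ge\frac m8.$$
At $u=(L/N,\dots,L/N)$, condition (C2) therefore gives
$$|\Phi_N^+-\Phi_N^-|(u)\ge\frac m8|\varphi(L/N)|^N\ge n^{-(1+\eta)(1+2\eta)^\rho(T/N)^{\rho-1}/2-o(1)}.$$
For small $\eta$ this exceeds $n^{-1/2}$ by a power of $n$. Apply Lemma 2 and let $\eta\to0$.

*Part (c).* Let $w(x)=e^{-\sqrt{|x|}}/4$. This density has a nonnegative Fourier transform, because it is even, convex and decreasing on $(0,\infty)$.

Let $b$ be a function with $\int b^2=1$ whose Fourier transform is even, nonnegative, compactly supported and of Gevrey order $3/2$. Then $b(x)=O(e^{-|x|^{2/3}/C})$. The density $f_0=b^2*w$ has a nonnegative, compactly supported Fourier transform. It is comparable to $w$, since $e^{-\sqrt{|y|}}\le w(x-y)/w(x)\le e^{\sqrt{|y|}}$.

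Using a Gevrey cutoff equal to 1 on the spectrum of $f_0$, write $f_0'=f_0*b_1$ with $b_1(x)=O(e^{-|x|^{2/3}/C})$. Iteration gives $|f_0^{(j)}|\le C^{j+1}w$.

Let $f_1$ have Fourier transform $u^2\exp\{-c(1+u^2)^{\rho/2}\}$. Moving the inversion contour to $\operatorname{Im}u=\pm1/2$ gives
$$|f_1^{(j)}(x)|\le C_\eta e^{-|x|/2}\sup_{y\ge0}y^je^{-cy^\rho/(1+\eta)^\rho}\le C_\eta e^{-|x|/2}(1+\eta)^j\{j!/(c\rho)^j\}^{1/\rho}.$$
For small $\epsilon>0$, the function $f=f_0+\epsilon f_1$ is an even density comparable to $w$. Its Fourier transform is positive and satisfies (C2). The derivative bounds give (C3). □

### Proof of Theorem 3

Rescale so that $\tau=1$, and put $v_j=\sigma^2/j$. The mean $\bar U$ of the first $T$ residuals has law $G*N(0,v_T)$. Define $B,\Gamma>0$ by
$$\cosh B=1+v_T,\qquad\tanh B\,\tanh\Gamma=\frac{v_N}{1+v_N}.$$
Then $\tanh(B/2)=(1+2Tr)^{-1/2}$ and $\tanh\Gamma=\tanh(B/2)(1+Tr)/(1+Nr)$. Hence $\Gamma<B/2$ and $\kappa^*=2\Gamma/B$.

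*Upper bound.* Every $G$ in the class has $|\gamma(\zeta)|\le2e^{(\operatorname{Im}\zeta)^2/2}$ for complex $\zeta$. Put
$$\psi(\zeta)=Ee^{i\zeta\bar U}=\gamma(\zeta)e^{-v_T\zeta^2/2},\qquad\|H\|_*=\sup_{|\zeta|\le\ell}|H(\zeta)|e^{-(1+v_T)(\operatorname{Im}\zeta)^2}.$$
Let $\psi_n$ and $\hat\psi$ be the empirical versions of $\psi$ based on the true and the estimated residuals. We have
$$E|\psi_n(\zeta)-\psi(\zeta)|^2\le2n^{-1}e^{2(1+v_T)(\operatorname{Im}\zeta)^2}.$$
On discs of radius $1/\ell$ the weight in $\|\cdot\|_*$ changes by a bounded factor. The sub-mean-value inequality on such discs gives $E\|\psi_n-\psi\|_*^2\le C\ell^4/n$. On $\mathcal E$,
$$|\hat\psi-\psi_n|(\zeta)\le2\ell\epsilon_n\,\psi_n(i\operatorname{Im}\zeta),\qquad|\zeta|\le\ell.$$
Therefore $E(\|\hat\psi-\psi\|_*1_{\mathcal E})\le n^{-1/2+o(1)}$.

Among finitely supported rational laws in the class, choose $\tilde G$ to minimize $\|\hat\psi-\tilde\psi\|_*$ to within $1/n$. Apply Step 3 to $\tilde G$ and the known error law. The quantity $\delta=\|\tilde\psi-\psi\|_*$ satisfies $E(\delta1_{\mathcal E})\le n^{-1/2+o(1)}$.

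The entire function $F(\zeta)=(\tilde\gamma-\gamma)(\zeta)e^{\zeta^2/2}$ obeys

$$|F(\zeta)|\le4e^{(\operatorname{Re}\zeta)^2/2}\quad\text{for all }\zeta,\qquad|F(\zeta)|\le\delta e^{|\zeta|^2\cosh B/2}\quad\text{for }|\zeta|\le\ell.\tag{A.7}$$

We interpolate these bounds between two confocal ellipses. For real $s$ with $|s|\le\ell$, put $s_0=s/\cosh(B-\Gamma)$ and
$$W(w)=F(s_0\cosh w)\exp\Big[-\tfrac14s_0^2\cosh B\,\{\cosh B+\cosh(2w-B)\}\Big].$$
This function is entire and $2\pi i$-periodic. Write $w=\xi+i\vartheta$ and $\zeta=s_0\cosh w$. Then
$$|\zeta|^2=\tfrac12s_0^2(\cosh2\xi+\cos2\vartheta),\qquad(\operatorname{Re}\zeta)^2=\tfrac12s_0^2\cosh^2\xi\,(1+\cos2\vartheta),$$
and $\operatorname{Re}\cosh(2w-B)=\cosh(2\xi-B)\cos2\vartheta$.

On the line $\xi=B/2$ we have $|\zeta|\le|s|\le\ell$, and (A.7) gives $|W|\le\delta$. On the line $\xi=B$ it gives $|W|\le4$. By the three-lines theorem, $|W(B-\Gamma)|\le4\delta^{2\Gamma/B}$.

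At $w=B-\Gamma$, the exponent in the definition of $W$ equals
$$-\frac{s^2}2\cdot\frac{\cosh B\cosh\Gamma}{\cosh(B-\Gamma)}=-\frac{s^2}{2(1-\tanh B\tanh\Gamma)}=-\frac{(1+v_N)s^2}2.$$
Thus $|\tilde\gamma-\gamma|(s)e^{-v_Ns^2/2}\le4\delta^{\kappa^*}$ for $|s|\le\ell$. For $|s|>\ell$ the left side is $O(n^{-1})$.

With $s=\sum_tu_t$ we have $|u|^2\ge s^2/N$, so $|\tilde\Phi_N-\Phi_N|(u)\le|\tilde\gamma-\gamma|(s)e^{-v_Ns^2/2}$. Lemma 1 and Jensen's inequality give the upper bound.

*Lower bound.* Put $d(w)=e^B+e^{-B}w$ and $v(w)=(1-w)\sinh B/d(w)$. Then
$$\frac1{v(w)}=1+\coth B\,\frac{1+w}{1-w},\qquad1-v(w)=\cosh B\,\frac{1+w}{d(w)}.$$
Since $|1+w|<|d(w)|$ exactly when $|w|<e^B$, these identities imply

$$\operatorname{Re}\frac1{v(w)}>1\quad(|w|<1),\qquad2\operatorname{Re}\frac1{v(w)+v_T}>\frac1{1+v_T}\quad(|w|<e^B).\tag{A.8}$$

Let $\phi_v(a)=(2\pi v)^{-1/2}e^{-a^2/(2v)}$, with $v$ allowed to be complex. Define real functions $m_k$ by
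$$\sum_{k\ge0}m_k(a)w^k=d(w)^{-1/2}\phi_{v(w)}(a),\qquad|w|<1.$$
Integrating over $a$ shows that $\int m_k=O(e^{-2Bk})$.

Convolution with $\phi_{v_j}$ replaces $v(w)$ by $v(w)+v_j$. The function $d(w)\{v(w)+v_j\}$ is linear in $w$. Its root is $e^B$ for $j=T$ and $e^{2\Gamma}$ for $j=N$. Hence the generating function of $m_k*\phi_{v_T}$ is analytic in $|w|<e^B$. The generating function of $(m_k*\phi_{v_N})(0)$ is a positive multiple of $(1-we^{-2\Gamma})^{-1/2}$, so for $k\ge1$

$$(m_k*\phi_{v_N})(0)\ge C^{-1}k^{-1/2}e^{-2\Gamma k}.\tag{A.9}$$

Fix a small $\eta>0$. Apply Cauchy's formula on the circles $|w|=e^{-\eta}$ and $|w|=e^{B-\eta}$. By (A.8) and compactness, there is a $v_0<1$ such that

$$|m_k|\le Ce^{\eta k}\phi_{v_0},\qquad\int\frac{(m_k*\phi_{v_T})^2}{\phi_{v_0+v_T}}\le Ce^{-2(B-\eta)k}.\tag{A.10}$$

Take $k=\lceil(1+\eta)\ell/\{2(B-\eta)\}\rceil$. Let $G_\pm$ consist of an atom of mass $1-\epsilon$ at zero and the density
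$$\epsilon\Big[\phi_{v_0}\pm\epsilon e^{-\eta k}\Big(m_k-\phi_{v_0}\int m_k\Big)\Big].$$
For a sufficiently small constant $\epsilon$, these are probability laws in the class, within a factor 3 of each other. Since $\bar U$ is sufficient, (A.10) gives $\chi\le Cn^{-1-\eta}\le1/(4n)$.

By (A.9), the densities of $G_\pm*N(0,v_N)$ differ at zero by at least $n^{-\Gamma/B-O(\eta)}$. In the Fourier inversion formula for this difference, frequencies $|s|>\ell$ contribute $O(n^{-1})$. Some $|s|\le\ell$ therefore satisfies
$$|\Phi_N^+-\Phi_N^-|(s/N,\dots,s/N)=|\gamma_+-\gamma_-|(s)\,e^{-v_Ns^2/2}\ge n^{-\kappa^*/2-O(\eta)}.$$
Because $\kappa^*<1$, Lemma 2 applies for small $\eta$. Letting $\eta\to0$ completes the proof. □
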